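# Sign Descent on Separable Data: A 1/t Margin Rate for Each Dataset and 1/√t in the Worst Case

Claude

*Autonomous unpublished manuscript*

## Abstract

Sign gradient descent (SignGD) is the usual simplified model of Adam. On linearly separable data, its known $\ell_\infty$-margin rate is $\mathcal O(1/\sqrt t)$, whereas Normalized GD has an $\ell_2$-margin rate of $\mathcal O(1/t)$. We determine the optimal rate of SignGD for the logistic and exponential losses. On every separable dataset, including degenerate ones, any constant step size below a data-dependent threshold reaches the *exact* maximum margin at rate $\mathcal O(1/t)$. Conversely, there is a four-example dataset on which no step sizes beat $1/t$, and for each horizon $t$ there is one on which no step sizes beat $1/\sqrt t$.

The upper bound holds for every polyhedral norm and tolerates small gradient errors that never vanish. Under data-dependent hyperparameter conditions, it gives the exact margin at rate $\mathcal O(1/t)$ for sign descent with momentum and shuffled minibatches, for a clipped form of full-batch Adam, and for AdaBoost with fixed shrinkage. For Gaussian-perturbed data that remain bounded and separable, the $\ell_\infty$ threshold is inverse polynomial with high probability. The result fails for spectral descent, which is $\Omega(t^{-2/3})$ on one fixed dataset for all step sizes.

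## 1 Introduction

Much of the theory of Adam (Kingma & Ba, 2015) passes through the method obtained by switching off its moving averages and stability constant,
$$w_{s+1}=w_s-\eta_s\operatorname{sign}\big(\nabla\widehat{\mathcal R}(w_s)\big).\tag{1}$$
On separable data this method, SignGD, maximizes the $\ell_\infty$-margin.

The paper *Understanding Adam through the Lens of Duality* (henceforth ULD) explains this bias by viewing (1) as mirror descent on a dual objective. It proves a margin rate of $\mathcal O(1/\sqrt t)$ for SignGD and $\mathcal O(1/t)$ for Normalized GD, and attributes the difference to nonsmoothness of the dual. It then asks whether SignGD can also attain $\mathcal O(1/t)$ or is stuck at $1/\sqrt t$. It also asks whether moving averages can provably help with stochastic gradients.

The obstacle is the usual mirror descent bound. With step size $\eta$, the margin is suboptimal by at most
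$$\mathcal O\Big(\frac1{\eta t}+\eta+\text{gradient error}\Big).$$
Convergence therefore appears to require vanishing steps and vanishing errors. We show that for polyhedral norms, **the last two terms disappear once they fall below a positive threshold determined by the data.**

**Contribution.** All results concern linear classification of bounded, separable data with the logistic or exponential loss.

1. **A dual potential without discretization error (Section 3).** For a polyhedral norm, sufficiently small and accurate steps keep the unnormalized margin within a constant of its ideal value forever. Neither the primal nor the dual optimum needs to be unique.

2. **Exact $\mathcal O(1/t)$ rates for full-batch methods (Section 4).** With a small, data-dependent constant step, SignGD, its momentum version Signum, and a clipped form of Adam converge to the maximum margin at rate $\mathcal O(1/t)$. So does AdaBoost with a small fixed shrinkage. We also bound the threshold on randomly perturbed data.

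3. **Matching lower bounds for all step sizes (Section 5).** For SignGD, the rate $1/t$ is optimal over fixed datasets, and $1/\sqrt t$ is optimal when the dataset may depend on the horizon. The bounds hold even for step sizes chosen with full knowledge of the data. This settles the question of ULD about SignGD under both readings.

4. **Exact margins from minibatches (Section 6).** With momentum close enough to one and a small constant step, Signum keeps the rate $\mathcal O(1/t)$ under shuffling, even at batch size one. With i.i.d. minibatches and horizon-dependent tuning, its rate is $\mathcal O(\ln t/t)$ with high probability.

For comparison, the earlier margin rates we know for SignGD and Signum are of order $t^{-1/2}$ or slower (ULD; Fan et al., 2025). Earlier guarantees for minibatch Signum with fixed momentum leave a nonzero margin error (Baek et al., 2025; Li et al., 2026), as do those for boosting with fixed shrinkage (Telgarsky, 2013).

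Section 2 fixes notation. Section 7 discusses further related work, and Section 8 lists open problems.

## 2 Preliminaries

**Notation and assumptions.** Each labeled example is stored as $z_i=y_ix_i\in\mathbb R^d$, and these vectors are the rows of $Z\in\mathbb R^{n\times d}$. Fix a norm $\|\cdot\|$ with dual norm $\|\cdot\|_*$. For sign methods these are $\ell_\infty$ and $\ell_1$.

**Assumption 1.** *Every example has $\|z_i\|_*\le1$, and $\gamma:=\max_{\|u\|\le1}\min_i\langle z_i,u\rangle>0$.*

The loss $\ell(r)$ is $\ln(1+e^{-r})$ or $e^{-r}$. Define
$$\widehat{\mathcal R}(w)=\frac1n\sum_i\ell(\langle z_i,w\rangle),\qquad \mathcal G(w)=\frac1n\sum_i|\ell'(\langle z_i,w\rangle)|,\qquad q(w)_i=\frac{|\ell'(\langle z_i,w\rangle)|}{n\,\mathcal G(w)}.$$
Then $q(w)$ lies in the probability simplex $\Delta$, and $-\nabla\widehat{\mathcal R}(w)=\mathcal G(w)Z^\top q(w)$. The dual objective is $f(q)=\|Z^\top q\|_*$. By the minimax theorem, $\min_\Delta f=\gamma$.

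Every method below has the form
$$w_0=0,\qquad w_{s+1}=w_s+\eta_su_s,\qquad \eta_s\ge0,\qquad\|u_s\|\le1.$$
Write $q_s=q(w_s)$ and $\tau_t=\sum_{s<t}\eta_s$. The *deficit* and the *margin gap* are
$$D_t=\gamma\tau_t-\min_i\langle z_i,w_t\rangle\in[0,2\tau_t],\qquad \mathrm{gap}_t=\gamma-\frac{\min_i\langle z_i,w_t\rangle}{\|w_t\|}.$$
Since $\|w_t\|\le\tau_t$,
$$D_t\le D\ \text{ and }\ \tau_t>D/\gamma\quad\Longrightarrow\quad \mathrm{gap}_t\le D/\tau_t.\tag{2}$$
With a constant step size, a bounded deficit thus gives the rate $\mathcal O(1/t)$.

We use two elementary facts. First, $\ln|\ell'|$ is $1$-Lipschitz. Second, for $q,q'\in\Delta$,
$$q_i'\propto q_ie^{b_i}\quad\Longrightarrow\quad\|q'-q\|_1\le\|b\|_\infty.\tag{3}$$
Indeed, along the path proportional to $q_ie^{\theta b_i}$, $\theta\in[0,1]$, the $\ell_1$ speed is the mean absolute deviation of $b$. This is at most its standard deviation, and hence at most $\|b\|_\infty$.

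## 3 A Dual Potential without Discretization Error

In this section the unit ball is a polytope with vertex set $\mathcal V$. A vertex $v$ is *$\delta$-optimal for $q$* if $\langle Z^\top q,v\rangle\ge f(q)-\delta$. Step $s$ is *$\delta$-accurate* if $\eta_s\le\delta$ and $u_s$ is a convex combination of vertices that are $\delta$-optimal for $q_s$.

**The threshold.** Let $Q=\{q\in\Delta:f(q)=\gamma\}$ be the set of dual optima, and put $a_v=Zv-\gamma\mathbf 1$. For $q\in\Delta$ we have $f(q)-\gamma=\max_v\langle q,a_v\rangle$. Define
$$\mathcal V_0=\{v\in\mathcal V:\langle q,a_v\rangle=0\text{ for all }q\in Q\}.$$
Each other vertex has $\langle q,a_v\rangle<0$ for some $q\in Q$. Averaging these finitely many witnesses gives $q^*\in Q$ and $\rho\in(0,1]$ such that
$$\langle q^*,a_v\rangle\le-\rho\qquad\text{for all }v\notin\mathcal V_0.\tag{4}$$
Fix such a pair with $\rho$ as large as possible.

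Next, let $H\ge1$ be the least constant such that every $q\in\Delta$ satisfies
$$q\ \ge\ \big(1-H(f(q)-\gamma)\big)\,q'\quad\text{coordinatewise, for some }q'\in Q.\tag{5}$$
This constant is finite by the theorem of Hoffman (1952). That theorem bounds the distance from a point to a nonempty polyhedron $\{y:Ay\le b\}$ by the largest constraint violation, times a constant depending on $A$ but not on $b$. Apply it to
$$\{y:0\le y\le q,\ \langle y,a_v\rangle\le0\text{ for all }v\}.$$
This set contains $0$, and $q$ violates its constraints by $f(q)-\gamma$. We obtain a nonnegative multiple $y\le q$ of a point of $Q$ with $1-\|y\|_1=\|q-y\|_1\le H(f(q)-\gamma)$, which gives (5).

The threshold of the dataset is
$$\delta_*=\frac1{132}\min\Big\{\frac{\rho^2}{H},\ \gamma^2\Big\}>0.$$

**The potential.** Let $p_t=Zw_t-\gamma\tau_t\mathbf 1$, so that $D_t=-\min_i(p_t)_i$. With $\operatorname{Ent}$ denoting Shannon entropy, define
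$$F(p)=\max_{q\in\Delta}\big[\operatorname{Ent}(q)-\langle q,p\rangle\big]=\ln\sum_ie^{-p_i},\qquad \Psi(p)=\max_{q\in Q}\big[\operatorname{Ent}(q)-\langle q,p\rangle\big].$$
Call the two maximizers $\pi(p)$ and $\hat\pi(p)$. Then $\pi(p)_i\propto e^{-p_i}$, and
$$F(p)-\Psi(p)=\min_{q\in Q}\mathrm{KL}(q\,\|\,\pi(p))=\mathrm{KL}(\hat\pi(p)\,\|\,\pi(p)).\tag{6}$$

The usual analysis tracks $F$, which may increase slightly at each step once $\pi$ is close to $Q$. In that region we track $\Psi$ instead, because steps along $\mathcal V_0$ leave it exactly unchanged. A linear term pays for the other vertices. The resulting potential is
$$W(p)=\max\Big\{F(p),\ \Psi(p)+\frac{\rho^2}{32}\Big\}+\frac12\langle q^*,p\rangle.$$
We have $D_t\le F(p_t)\le D_t+\ln n$, $\Psi\le F$, and $-D_t\le\langle q^*,p_t\rangle\le0$. Therefore
$$\tfrac12D_t\le W(p_t)\le D_t+\ln n+\tfrac1{32}.\tag{7}$$

**Lemma 1.** *Under Assumption 1, if $u_s$ is a convex combination of vertices that are $4\delta_*$-optimal for $\pi(p_{s+1})$, then $W(p_{s+1})\le W(p_s)$.*

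*Proof.* Write $p=p_s$ and $p'=p_{s+1}=p+\eta_sa$, where $a$ is the corresponding convex combination of the vectors $a_v$. Put $\pi=\pi(p')$ and $\hat\pi=\hat\pi(p')$. Inserting these points into the maxima defining $F(p)$ and $\Psi(p)$ gives
$$F(p')\le F(p)-\eta_s\langle\pi,a\rangle,\qquad \Psi(p')\le\Psi(p)-\eta_s\langle\hat\pi,a\rangle.\tag{8}$$
Consider two cases.

1. Suppose $F(p')-\Psi(p')\ge\rho^2/32$. If $H(f(\pi)-\gamma)<1$, then (5) and (6) bound this difference by $-\ln(1-H(f(\pi)-\gamma))$. Whether or not that condition holds, it follows that
$$f(\pi)-\gamma\ge\frac{1-e^{-\rho^2/32}}{H}\ge\frac{\rho^2}{33H}\ge4\delta_*.$$
Hence $\langle\pi,a\rangle\ge0$ and $F(p')\le F(p)$. The maximum in $W(p')$ equals $F(p')$, and $\langle q^*,a\rangle\le0$. So neither part of $W$ increases.

2. Otherwise, (6) and Pinsker's inequality give $\|\hat\pi-\pi\|_1\le\rho/4$. For $v\in\mathcal V_0$, both $\langle\hat\pi,a_v\rangle$ and $\langle q^*,a_v\rangle$ vanish. For any other vertex in the combination, $\|Zv\|_\infty\le1$ and (4) give
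$$\langle\hat\pi,a_v\rangle\ge\langle\pi,a_v\rangle-\frac\rho4\ge-4\delta_*-\frac\rho4\ge-\frac\rho2\ge\frac12\langle q^*,a_v\rangle.$$
By (8), $\Psi+\frac12\langle q^*,\cdot\rangle$ does not increase. The maximum in $W(p')$ equals $\Psi(p')+\rho^2/32$, so $W(p')\le W(p)$. □

**Theorem 2.** *Suppose Assumption 1 holds for a polyhedral norm. Let $t_1\le t$ and $T=\tau_{t_1}$, and suppose every step $s$ with $t_1\le s<t$ is $\delta_*$-accurate. Then for either loss,*
$$D_t\le n(3+5T).$$
*For the exponential loss, moreover, $D_t\le2\ln n+4T+1$.*

For the exponential loss, $q_s=\pi(p_s)$, and (3) gives $\|\pi(p_{s+1})-q_s\|_1\le\delta_*$. Both $f$ and $q\mapsto\langle Z^\top q,v\rangle$ are $1$-Lipschitz in $\ell_1$, so Lemma 1 applies to each accurate step. The bound then follows from (7) and $D_{t_1}\le2T$. The logistic loss needs a short warm start, given in Appendix C.

## 4 Margin Maximization with Full-Batch Methods

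For $\beta\in[0,1)$, define the averaging weights $b^\beta_{s,k}=(1-\beta)\beta^{s-k}/(1-\beta^{s+1})$ for $0\le k\le s$. With coordinatewise squares, let
$$m_s=-\sum_{k\le s}b^{\beta_1}_{s,k}\nabla\widehat{\mathcal R}(w_k),\qquad v_s=\sum_{k\le s}b^{\beta_2}_{s,k}\nabla\widehat{\mathcal R}(w_k)^2.$$
We consider three methods besides SignGD.

- *Signum* uses $u_s=\operatorname{sign}(m_s)$.
- *Clipped Adam* with gain $\lambda>1$ clips each coordinate of $\lambda m_s/\sqrt{v_s}$ to $[-1,1]$. Coordinates with zero denominator are set to zero.
- *AdaBoost with shrinkage $\nu$* uses the exponential loss, the $\ell_1$ norm, and $Z\in\{\pm1\}^{n\times d}$. It picks a signed coordinate vector $u_s$ maximizing $\langle Z^\top q_s,u_s\rangle$ and sets $\eta_s=\nu\operatorname{artanh}f(q_s)$. We assume $\gamma<1$, so that these steps are finite.

**Theorem 3.** *Suppose Assumption 1 holds, for the $\ell_\infty$ norm in (a) and (b) and the $\ell_1$ norm in (c).*

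*(a) Each of the following methods, with constant step $\eta>0$, satisfies*
$$\mathrm{gap}_t\le\frac{3n}{\eta t}\qquad\text{for all }t>\frac{3n}{\gamma\eta}.$$

| Method | Condition |
|---|---|
| SignGD | $\eta\le\delta_*$ |
| Signum | $\eta\le(1-\beta_1)\delta_*/12$ |
| Clipped Adam | $\eta\le\frac{\lambda-1}{\lambda+1}\,(1-\max\{\beta_1,\beta_2\})\,\delta_*/12$ |

*(b) SignGD with any schedule satisfying $\eta_s\to0$ and $\tau_t\to\infty$ has $\mathrm{gap}_t=\mathcal O(1/\tau_t)$. The constant depends on the data and the schedule.*

*(c) AdaBoost with fixed shrinkage $0<\nu\le\delta_*/\ln(1/\delta_*)$ satisfies*
$$\mathrm{gap}_t\le\frac{2\ln n+1}{\nu\gamma t}\qquad\text{for all }t>\frac{2\ln n+1}{\nu\gamma^2}.$$

We make two remarks before discussing the proof.

1. Part (b) requires no knowledge of $\delta_*$. The single schedule $\eta_s=1/\ln(s+2)$ gives the rate $\mathcal O(\ln t/t)$ on every separable dataset.

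2. The bound identifies signs in finite time, since
$$\sum_{s<t}\eta_s\big(\gamma-\langle Z^\top q^*,u_s\rangle\big)=-\langle q^*,p_t\rangle\le D_t.$$
For SignGD as in (a), each coordinate with $(Z^\top q^*)_j\ne0$ therefore receives the wrong sign only finitely often. The other coordinates may oscillate forever at bounded total cost.

The proof, in Appendix C, checks the hypotheses of Section 3. For Signum and clipped Adam, the update differs from the exact sign only on coordinates carrying little gradient mass. For AdaBoost, a step can be long only when the chosen coordinate remains nearly optimal after the step.

Section 5 shows that the threshold must depend on the data. It is nevertheless inverse polynomial after a small random perturbation.

**Theorem 4.** *Let $\bar Z$ have rows of $\ell_1$ norm at most one. Obtain $Z$ by adding independent $\mathcal N(0,\sigma^2)$ noise to its entries, where $0<\sigma\le1$. For $\zeta\in(0,1)$, with probability at least $1-\zeta$, either $Z$ violates Assumption 1 for the $\ell_\infty$ norm, or*
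$$\delta_*\ge\frac1{132}\left(\frac{\zeta\sigma^2}{66\,n(n+d)}\right)^5.$$

Assumption 1 holds with high probability if, for example, $\bar Z$ has row norms at most $1/2$ and margin $\bar\gamma>0$, and $\sigma$ is a small multiple of $\bar\gamma/(d\sqrt{\ln(2nd/\zeta)})$. The proof of Theorem 4 is in Appendix D.

## 5 Lower Bounds for All Step Sizes

For $\varepsilon\in(0,1/2]$, consider
$$Z_\varepsilon=\frac16\begin{pmatrix}3/2&1&\varepsilon+1&\varepsilon-1&0\\ 1/2&-1&\varepsilon-1&\varepsilon+1&0\\ 2\varepsilon&0&0&0&1\\ 4&0&0&0&-2\end{pmatrix}.$$
Its rows have $\ell_1$ norm at most one. Its $\ell_\infty$-margin is $\gamma=\|z_3\|_1=(1+2\varepsilon)/6$, attained at $(1,-\frac12,1,1,1)$.

**Theorem 5.** *Run SignGD on $Z_\varepsilon$ with either loss, any convention $\operatorname{sign}(0)\in\{-1,0,1\}$, and any nonnegative step sizes with $\tau_t>0$. Then*
$$\mathrm{gap}_t\ge\frac16\min\Big\{2,\frac1{\tau_t}\Big\},\qquad\text{and}\qquad \mathrm{gap}_t\ge\frac{\varepsilon}{288}\ \text{ if }\ \tau_t\ge144\,\varepsilon t.\tag{9}$$
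*In particular, $\mathrm{gap}_t\ge\frac1{864}\min\{\varepsilon,\frac1{\varepsilon t}\}$.*

This has three consequences.

1. For fixed $\varepsilon$, every step-size rule has gap $\Omega(1/t)$. The rate for SignGD in Theorem 3(a) is optimal.

2. Taking $\varepsilon=1/\sqrt t$, for $t\ge4$, gives $\mathrm{gap}_t\ge1/(864\sqrt t)$. Lemma 9 gives a matching upper bound with $\eta=1/\sqrt t$. So the minimax rate over four-example datasets with $\gamma\ge1/6$ is $\Theta(1/\sqrt t)$.

3. No single data-independent sequence of steps attains $\mathcal O(1/t)$ on every dataset. If $\tau_t/t\to0$, the first bound in (9) gives $t\cdot\mathrm{gap}_t\to\infty$. Otherwise, the second bound prevents convergence to the maximum margin for small enough $\varepsilon$.

The mechanism is that a long step unbalances the first two examples, and the steps that restore the balance give a wrong sign to the third or fourth coordinate. The next lemma accounts for this without any assumption on the schedule.

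**Lemma 6.** *Suppose $\xi_0=0$ and $\eta_s/12\le|\xi_{s+1}-\xi_s|\le\eta_s$. Let $h$ be convex and nondecreasing on $[0,\infty)$, with $h(0)=0$ and a nonnegative subgradient $h'$. Then*
$$t\,h\Big(\frac{\tau_t}{24t}\Big)\le2\sum_{s<t}\eta_sh'(|\xi_s|)+h(|\xi_t|).$$

*Proof.* Put $r_s=|\xi_s|$. We claim that
$$h(\eta_s/24)\le2\eta_sh'(r_s)+h(r_{s+1})-h(r_s).$$
If $r_s\ge\eta_s/24$, then $h(\eta_s/24)$ and $h(r_s)-h(r_{s+1})$ are each at most $\eta_sh'(r_s)$. Otherwise $r_{s+1}\ge\eta_s/24$, so $h(\eta_s/24)\le h(r_{s+1})$, while $h(r_s)\le\eta_sh'(r_s)$. Summing the claim and applying Jensen's inequality finishes the proof. □

*Proof of Theorem 5.* The first column is positive. Hence $w_{t,1}=\tau_t=\|w_t\|_\infty$, and $\mathrm{gap}_t=D_t/\tau_t$.

While $\tau_s<1/2$, we have $|\langle z_3-z_4,w_s\rangle|\le7\tau_s/6<\ln2$. Then $q_{s,3}<2q_{s,4}$, so the fifth coordinate decreases. It follows that $w_{t,5}\le\tau_t-\min\{2\tau_t,1\}$. The margin of $z_3$ now gives the first bound in (9).

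For the second bound, write the margins of $z_1$ and $z_2$ as $\mu_s\pm\xi_s$, where
$$\mu_s=\frac{w_{s,1}+\varepsilon(w_{s,3}+w_{s,4})}6\ge0,\qquad \xi_s=\frac{w_{s,1}/2+w_{s,2}+w_{s,3}-w_{s,4}}6.$$
Each increment of $\xi_s$ equals $\eta_s(\frac12+k)/6$ for an integer $|k|\le3$, so Lemma 6 applies. Put $\theta_s=(q_{s,1}-q_{s,2})/(q_{s,1}+q_{s,2})$. For the logistic loss,
$$|\theta_s|=\frac{\sinh|\xi_s|}{e^{-\mu_s}+\cosh\xi_s}\ge\tanh\frac{|\xi_s|}2.\tag{10}$$
The same lower bound holds for the exponential loss, where $|\theta_s|=\tanh|\xi_s|$.

The third and fourth coordinates move in the directions $\operatorname{sign}(\varepsilon\pm\theta_s)$. If $|\xi_s|>3\varepsilon$, then $|\theta_s|>\varepsilon$, so one of them decreases. Let $\Lambda$ be the total length of these steps. Then
$$D_t\ge\gamma\tau_t-\mu_t+|\xi_t|\ge\varepsilon\Lambda/3+|\xi_t|.$$
Lemma 6 with $h(r)=(r-3\varepsilon)_+$ gives
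$$\tau_t/24-3\varepsilon t\le2\Lambda+|\xi_t|\le6D_t/\varepsilon.$$
When $\tau_t\ge144\varepsilon t$, the left side is at least $\tau_t/48$. This proves (9). The final claim follows by comparing $\tau_t$ with $144\varepsilon t$. □

**Spectral descent.** The same lemma shows that the $\mathcal O(1/t)$ rate does not extend to all norms. Spectral descent, the idealized momentum-free form of Muon, uses $u_s=UV^\top$ for a compact singular value decomposition $-\nabla\widehat{\mathcal R}(w_s)=U\Sigma V^\top$.

**Theorem 7.** *There are four examples in $\mathbb R^{4\times5}$ satisfying Assumption 1 for the spectral norm, and a constant $c>0$, such that spectral descent has $\mathrm{gap}_t\ge ct^{-2/3}$ for either loss, all $t\ge1$, and all nonnegative step sizes with $\tau_t>0$.*

The proof is in Appendix E.

## 6 Margin Maximization with Stochastic Gradients

Minibatch Signum replaces each gradient in $m_s$ by the average gradient over $B$ training examples. Write $\beta=\beta_1$. With fixed $\beta$, the sampling error in $m_s$ does not vanish, but Theorem 2 only needs it to be small.

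**Theorem 8.** *Suppose Assumption 1 holds for the $\ell_\infty$ norm. Run minibatch Signum with constant step $0<\eta\le(1-\beta)\delta_*/(24n)$, and let $t>4n/(\gamma\eta)$. Then*
$$\mathrm{gap}_t\le\frac{4n}{\eta t}$$
*holds in each of the following settings.*

*(a) It holds deterministically if $B$ divides $n$, each epoch partitions the data into batches in an arbitrary order, and $1-\beta\le B\delta_*/(16n)$.*

*(b) It holds with probability at least $1-\zeta$, for $\zeta\in(0,1)$, if all indices are sampled independently and uniformly, and*
$$1-\beta\le\frac{B\delta_*^2}{16n^2\ln(2nt/\zeta)}.$$

In (a), no hyperparameter depends on $t$. In (b), one may take $1-\beta$ and $\eta$ of order $1/\ln t$, which gives the rate $\mathcal O(\ln t/t)$. Neither setting uses full gradients or stores per-example gradients.

The moving average is essential. Take $z_1=(2,-1)/3$, $z_2=(-1,2)/3$, $B=1$ and $\beta=0$. Every iterate is then a multiple of $(1,-1)$, so no step sizes ever separate the data. A two-example failure of this kind appears in Li et al. (2026).

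The proof, in Appendix F, writes $m_s$ as a reweighted full gradient. Each example's weight is close to its exponentially averaged sampling frequency, which does not depend on the iterates.

## 7 Further Related Work

**Margin maximization.** The dual view of gradient methods used here, and the $\mathcal O(1/t)$ Euclidean rate, come from Ji & Telgarsky (2021). Steepest descent in general norms was studied by Gunasekar et al. (2018). Fan et al. (2025) give rates for entrywise and Schatten norms with momentum, and Kim et al. (2026) extend the class of norms. For Adam itself, see Zhang et al. (2024), Fan & Szepesvári (2026), and Gronich & Vardi (2026). Theorem 5 concerns SignGD specifically: the algorithm of Sherman (2017) solves the underlying box-simplex game at a uniform $\widetilde{\mathcal O}(1/t)$ rate.

**Boosting.** AdaBoost without shrinkage can miss the maximum margin (Rudin et al., 2004). Vanishing steps recover it (Zhang & Yu, 2005), and a fixed shrinkage recovers it up to an error that tends to zero with the shrinkage (Telgarsky, 2013). Theorem 3(c) shows that on each dataset this error is exactly zero below a positive shrinkage. Data-dependent polyhedral bounds related to (5) were used for convergence of the loss by Telgarsky (2012) and Mukherjee et al. (2013).

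**Games and linear programs.** With the exponential loss, our iteration is multiplicative weights against approximate best responses (Freund & Schapire, 1999). The closest precedent we know for exactness at a constant step is Guo et al. (2024). They obtain eventual periodicity and exact equilibrium averages against exact best responses, under rationality and interior-equilibrium assumptions. Supittayapornpong & Neely (2014) obtain faster dual subgradient convergence under local polyhedrality and a unique multiplier. Theorem 2 allows arbitrary degeneracy and persistent adversarial errors. The basis-by-basis argument for Theorem 4 follows the approach of Spielman & Teng (2003); see also Anagnostides & Sandholm (2024).

## 8 Concluding Remarks and Open Problems

For SignGD, nonsmoothness of the dual limits how large a step can be used on a given dataset. Below that limit the rate is $1/t$. Datasets with a very small limit force the worst-case rate of $1/\sqrt t$.

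Two questions remain. First, our results do not cover unmodified Adam, since clipping is what places its update exactly on a face of the cube. Second, $\delta_*$ is only a sufficient threshold, and the polynomial in Theorem 4 is large. It would be useful to find the largest admissible step and a simple rule that adapts to it.

## A Organization

Appendix B collects technical lemmas. Appendix C proves Theorems 2 and 3. Appendices D, E and F prove Theorems 4, 7 and 8, respectively.

## B Technical Lemmas

Define the smoothed margin $\psi(w)=\ell^{-1}\big(\sum_i\ell(\langle z_i,w\rangle)\big)$. It is at most $\min_i\langle z_i,w\rangle$.

**Lemma 9.** *If $2\delta\le\gamma$ and step $s$ is $\delta$-accurate, then $\psi(w_{s+1})\ge\psi(w_s)+(\gamma-2\delta)\eta_s$.*

*Proof.* We have $\nabla\psi(w)=c(w)Z^\top q(w)$, where $c(w)=\sum_i|\ell'(\langle z_i,w\rangle)|/|\ell'(\psi(w))|$. For the exponential loss, $c=1$. For the logistic loss, $|\ell'|=1-e^{-\ell}$ is a subadditive function of $\ell$, so $c\ge1$.

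For $w$ between $w_s$ and $w_{s+1}$, (3) gives $\|q(w)-q_s\|_1\le\delta$. Hence $\langle Z^\top q(w),u_s\rangle\ge\gamma-2\delta\ge0$. Integrate along the step. □

In particular, SignGD with constant step $\eta\le\gamma/2$ has $D_t\le n+2\eta^2t$, since $\psi(0)\ge-n$.

**Lemma 10.** *Let the norm be $\ell_\infty$, let $g=Z^\top q$, and let $u\in[-1,1]^d$. If $\sum_{j:\,u_j\ne\operatorname{sign}(g_j)}|g_j|\le\delta/2$, then $u$ is a convex combination of vertices that are $\delta$-optimal for $q$. The hypothesis holds when $u=\operatorname{sign}(\tilde g)$ and $\|\tilde g-g\|_1\le\delta/2$.*

*Proof.* Consider the face of the cube that fixes the coordinates with $g_j\ne0$ and $u_j=\operatorname{sign}(g_j)$. It contains $u$, and each of its vertices has inner product at least $\|g\|_1-\delta$ with $g$. For the last claim, a sign disagreement implies $|g_j|\le|\tilde g_j-g_j|$. □

**Lemma 11.** *If $0\le\eta\le(1-\beta)/8$, then*
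$$\sum_{k\le s}b^\beta_{s,k}\big(e^{\eta(s-k)}-1\big)\le\Big(\sum_{k\le s}b^\beta_{s,k}\big(e^{\eta(s-k)}-1\big)^2\Big)^{1/2}\le\frac{6\eta}{1-\beta}.$$

*Proof.* The first inequality is Cauchy–Schwarz. Under these weights, the lag $L=s-k$ is a geometric variable conditioned to be at most $s$. Put $\bar\eta=(1-\beta)/8$. Since $e^{2\bar\eta}\le1+(1-\beta)/3$,
$$\mathbb E\big(e^{\bar\eta L}-1\big)^2\le\mathbb Ee^{2\bar\eta L}-1\le\frac{1-\beta}{1-\beta e^{2\bar\eta}}-1\le\frac12.$$
Finally, convexity gives $e^{\eta L}-1\le(\eta/\bar\eta)(e^{\bar\eta L}-1)$, and $8/\sqrt2<6$. □

## C Margin Maximization

Write $\delta=\delta_*$.

*Proof of Theorem 2 for the logistic loss.* Every margin at time $t_1$ is at least $-T$. Since $\ell(-T)\le T+\ln2$ and $\ell^{-1}(y)\ge-y$, we have $\psi(w_{t_1})\ge-A$, where $A=n(T+\ln2)$. By Lemma 9, for $t_1\le s\le t$,
$$\min_i\langle z_i,w_s\rangle\ge-A+(\gamma-2\delta)(\tau_s-T).\tag{11}$$
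Let $t_0$ be the first such $s$ at which the right side reaches $\ln(1/\delta)$, or $t_0=t$ if there is none. Then
$$(\gamma-2\delta)(\tau_{t_0}-T)\le A+\ln(1/\delta)+\delta.$$
Because $\delta\le\gamma^2/132$, we have $2\delta/(\gamma-2\delta)\le\sqrt\delta/5$. Also $\sqrt\delta\le1/11$ and $\sqrt\delta\ln(1/\delta)\le2/e$. Thus (11) gives
$$D_{t_0}\le T+A+2\delta(\tau_{t_0}-T)\le T+1.02A+0.2.$$

For $t_0\le s<t$, all margins are at least $\ln(1/\delta)$. So $q_s$ is obtained from $\pi(p_s)$ by multiplying by factors in $[(1+\delta)^{-1},1]$ and renormalizing. Centering their logarithms and applying (3) gives $\|q_s-\pi(p_s)\|_1\le\delta/2$. Hence $\|q_s-\pi(p_{s+1})\|_1\le3\delta/2$.

A vertex that is $\delta$-optimal for $q_s$ is therefore $4\delta$-optimal for $\pi(p_{s+1})$. By Lemma 1 and (7),
$$D_t\le2D_{t_0}+2\ln n+\tfrac1{16}\le n(3+5T).\qquad\square$$

*Proof of Theorem 3.* (a) By Theorem 2 with $t_1=0$, and by (2), it suffices to show that all steps are $\delta$-accurate. For SignGD this is Lemma 10.

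For the other methods, fix $s$. Put $g=Z^\top q_s$, $\mathcal G=\mathcal G(w_s)$ and $c_j=\sum_iq_{s,i}|z_{ij}|$, so that $\sum_jc_j\le1$. Each margin changes by at most $\eta(s-k)$ between times $k$ and $s$. Therefore
$$\big|-\nabla\widehat{\mathcal R}(w_k)_j/\mathcal G-g_j\big|\le\big(e^{\eta(s-k)}-1\big)c_j.$$
Lemma 11 gives $\|m_s/\mathcal G-g\|_1\le6\eta/(1-\beta_1)\le\delta/2$, and Lemma 10 then covers Signum.

For clipped Adam, let $\kappa=6\eta/(1-\max\{\beta_1,\beta_2\})$. Lemma 11 and Minkowski's inequality give
$$|m_{s,j}/\mathcal G-g_j|\le\kappa c_j,\qquad\sqrt{v_{s,j}}/\mathcal G\le|g_j|+\kappa c_j.$$
If $|g_j|>\kappa c_j\frac{\lambda+1}{\lambda-1}$, then $m_{s,j}$ has the sign of $g_j$ and $\lambda|m_{s,j}|>\sqrt{v_{s,j}}>0$. So $u_{s,j}=\operatorname{sign}(g_j)$. On the remaining coordinates, $\sum|g_j|\le\kappa\frac{\lambda+1}{\lambda-1}\le\delta/2$, and Lemma 10 applies.

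(b) Apply Theorem 2 with any $t_1$ after which $\eta_s\le\delta$.

(c) We check the hypothesis of Lemma 1 at every step. If $\eta_s\le\delta$, it follows from (3) as in Section 3. Suppose $\eta_s>\delta$. The entries of $Zu_s$ are $\pm1$, so
$$\langle Z^\top q_{s+1},u_s\rangle=\tanh\big(\operatorname{artanh}f(q_s)-\eta_s\big)\ge\tanh\frac{\delta}{2\nu}\ge1-2e^{-\delta/\nu}\ge1-2\delta.$$
Since $f\le1$, the vertex $u_s$ is $2\delta$-optimal for $q_{s+1}=\pi(p_{s+1})$.

Thus $W$ never increases, and (7) gives $D_t\le2\ln n+1$. Finally, $\eta_s\ge\nu\gamma$, so (2) gives the claim. □

## D Randomly Perturbed Data

We prove Theorem 4. Put $\alpha=\zeta\sigma^2/(66n(n+d))$.

**Bases.** A *basis* $\mathcal B$ consists of a proper subset $J\subsetneq[d]$, a set $I\subseteq[n]$ with $|I|=|J|+1$, and signs $e\in\{\pm1\}^{J^c}$. Let $\Omega_{\mathcal B}$ be the set of matrices $Z$, with no norm restriction, such that $M=Z_{IJ}$ has full column rank and there are $u\in\mathbb R^d$, $q\in\Delta$ and $\gamma$ satisfying the following, where $g=Z^\top q$:

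- For $j\in J$: $|u_j|<1$ and $g_j=0$.
- For $j\notin J$: $u_j=e_j$ and $e_jg_j>0$.
- For $i\in I$: $q_i>0$ and $(Zu)_i=\gamma$.
- For $i\notin I$: $q_i=0$ and $(Zu)_i>\gamma$.

These conditions certify that $u$ and $q$ are optimal with value $\gamma$. Since $q_I^\top M=0$ and $q_I^\top\mathbf 1=1$, the square matrix $[M,\mathbf 1]$ is invertible. Complementary slackness then shows that both optima are unique. In particular, the sets $\Omega_{\mathcal B}$ are open and disjoint.

They cover almost every separable $Z$. Indeed, a linear program with a finite optimum has a strictly complementary optimal pair (Goldman & Tucker, 1956). This gives the four listed conditions, and $\gamma>0$ gives $J\ne[d]$. For almost every $Z$, all the matrices $M$ and $[M,\mathbf 1,Z_{IJ^c}e]$, over all index sets and signs, have maximal rank. The rows of the first are dependent, and the columns of the second are dependent. Hence $|I|=|J|+1$.

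**Small quantities are unlikely.** Fix $\mathcal B$ and an index $j_0\notin J$. For each positive quantity $X$ below, we define a map $T_c$ that preserves the basis and increases $X$ by exactly $c$. We use it only for $0\le c\le1/2$ and $X\le1/2$.

1. Let $X=(Zu)_i-\gamma$ with $i\notin I$. Add $ce_{j_0}$ to entry $(i,j_0)$.

2. Let $X=e_jg_j$ with $j\notin J$. Add $ce_j$ to every entry of column $j$. This raises every margin by $c$.

3. Let $X=1\mp u_j$ with $j\in J$. Add $\pm ce_{j_0}$ times column $j$ to column $j_0$. Replacing $u_j$ by $u_j\mp c$ preserves all margins, and $g$ is unchanged because $g_j=0$.

4. Let $X=-\ln(1-q_i)$ with $i\in I$, when $|I|>1$. For $k\in I\setminus\{i\}$, replace $z_k$ by $z_i+\exp(c)(z_k-z_i)$. Multiplying these $q_k$ by $\exp(-c)$ and giving the freed mass to $q_i$ preserves $g$. The margins are unchanged.

5. Let $X$ be the least singular value of $M$, when $J\ne\emptyset$. Put $P=M(M^\top M)^{-1/2}$. Replace $M$ by $M+cP$, and subtract $ce_{j_0}Pu_J$ from rows $I$ of column $j_0$. The margins are unchanged, and so is $g$, because $q_I^\top P=0$.

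Each map is injective with Jacobian determinant at least one. The first three are translations or shears, and the fourth is a linear map with determinant $\exp(cd|J|)$.

The fifth map is block triangular. Its action on $M$ is the identity plus $c$ times the gradient of the convex nuclear norm, which is injective and has derivative $\succeq\mathrm{Id}$. For fixed $M$, it sends $Z_{IJ^c}e=\gamma\mathbf 1-Mu_J$ to $\gamma\mathbf 1-(M+cP)u_J$. This is a linear map with determinant $\det(\mathrm{Id}+c(M^\top M)^{-1/2})\ge1$.

If $Z$ satisfies Assumption 1, then $\|Z-\bar Z\|_F\le2\sqrt n$, and in all five cases $\|T_cZ-Z\|_F\le4c\sqrt n$. For $c\le c_0:=\sigma^2/(12n)$, the Gaussian density at $T_cZ$ is therefore at least $\exp(-1)$ times the density at $Z$.

Let $E$ be the event that $Z\in\Omega_{\mathcal B}$, Assumption 1 holds, and $X\le\alpha$. The sets $T_{k\alpha}E$, for integers $0\le k\le c_0/\alpha$, are disjoint subsets of $\Omega_{\mathcal B}$. Each has probability at least $\exp(-1)\Pr(E)$. Hence
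$$\Pr(E)\le\frac{33n\alpha}{\sigma^2}\Pr(\Omega_{\mathcal B}).$$
Each basis has at most $2(n+d)$ quantities. Summing over quantities and bases, the probability that Assumption 1 holds and some $X$ is at most $\alpha$ is at most $\zeta$.

**Bounding the threshold.** Suppose every $X$ exceeds $\alpha$. Then $\rho\ge2\alpha$, $\gamma\ge\alpha$, and $q_i\ge\alpha/2$ on $I$. Take any $\tilde q\in\Delta$ and let $\varepsilon=f(\tilde q)-\gamma$. We have
$$\varepsilon=\big(\|Z^\top\tilde q\|_1-\langle Z^\top\tilde q,u\rangle\big)+\langle\tilde q,Zu-\gamma\mathbf 1\rangle\ge\alpha\big(\|(Z^\top\tilde q)_J\|_1+\|\tilde q_{I^c}\|_1\big).$$
Consequently, both $\|\tilde q_{I^c}\|_1$ and $\|M^\top\tilde q_I\|_1$ are at most $\varepsilon/\alpha$.

Write $\tilde q_I=\chi q_I+r$ with $r\perp q_I$. Then $r$ lies in the range of $M$, so $\|r\|_2\le\varepsilon/\alpha^2$. Summing coordinates gives $\chi\ge1-\sqrt n\,\varepsilon/\alpha^2-\varepsilon/\alpha$. Since $\alpha\le1/n$,
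$$\tilde q\ge\Big(\chi-\frac{2\|r\|_2}{\alpha}\Big)q\ge\Big(1-\frac{4\varepsilon}{\alpha^3}\Big)q.$$
Thus $H\le4/\alpha^3$, and $\delta_*\ge\alpha^5/132$. □

## E Spectral Descent

*Proof of Theorem 7.* Identify a vector in $\mathbb R^5$ with a block-diagonal $4\times5$ matrix. Its first, second and fifth coordinates are $1\times1$ blocks, and its third and fourth coordinates form a $1\times2$ block. Take
$$z_1=\tfrac16(\tfrac32,1,1,1,0),\quad z_2=\tfrac16(\tfrac12,-1,1,-1,0),\quad z_3=\tfrac16(1,0,0,0,1),\quad z_4=\tfrac16(4,0,0,0,-2).$$
All four have nuclear norm at most one. The margin is $\gamma=\|z_3\|_*=1/3$, attained at $(1,-\frac12,1,0,1)$.

Spectral descent normalizes each nonzero block separately. As in Theorem 5, $\|w_t\|=\tau_t$, and the fifth coordinate gives
$$\mathrm{gap}_t=D_t/\tau_t\ge\tfrac16\min\{2,1/\tau_t\}.\tag{12}$$

The first two margins are $\mu_s\pm\xi_s$, with $\mu_s=(w_{s,1}+w_{s,3})/6\ge0$ and $\xi_s=(w_{s,1}/2+w_{s,2}+w_{s,4})/6$. With $\theta_s$ as in (10),
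$$u_{s,2}=\operatorname{sign}(\theta_s),\qquad(u_{s,3},u_{s,4})=\frac{(1,\theta_s)}{\sqrt{1+\theta_s^2}},$$
where $\operatorname{sign}(0)=0$. The sum $u_{s,2}+u_{s,4}$ is zero or has magnitude in $[1,2]$, so Lemma 6 applies to $\xi_s$. By (10),
$$1-u_{s,3}\ge\theta_s^2/4\ge\min\{\xi_s^2,1\}/20.$$

Let $h(r)=\int_0^r\min\{y^2,1\}\,dy$, so that $r\min\{r^2,1\}/3\le h(r)\le r$. Then
$$D_t\ge\frac16\sum_{s<t}\eta_s(1-u_{s,3})+|\xi_t|\ge\frac1{120}\sum_{s<t}\eta_sh'(|\xi_s|)+h(|\xi_t|)\ge\frac t{240}\,h\Big(\frac{\tau_t}{24t}\Big).$$
Hence $\mathrm{gap}_t\ge c\min\{(\tau_t/t)^2,1\}$ for an absolute constant $c>0$. Use this bound when $\tau_t\ge t^{2/3}$, and use (12) otherwise. □

## F Stochastic Signum

*Proof of Theorem 8.* Write $\delta=\delta_*$ and $b_{s,k}=b^\beta_{s,k}$. Let $N_{k,i}\in[0,n]$ be $n/B$ times the number of occurrences of example $i$ in batch $k$. Then
$$\frac{m_s}{\mathcal G(w_s)}=\sum_iq_{s,i}z_i\sum_{k\le s}b_{s,k}N_{k,i}\frac{\ell'(\langle z_i,w_k\rangle)}{\ell'(\langle z_i,w_s\rangle)}.$$
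The last ratio differs from one by at most $e^{\eta(s-k)}-1$. Put $\omega_{s,i}=\sum_{k\le s}b_{s,k}(N_{k,i}-1)$. Lemma 11 gives
$$\Big\|\frac{m_s}{\mathcal G(w_s)}-Z^\top q_s\Big\|_1\le\frac{6n\eta}{1-\beta}+\max_i|\omega_{s,i}|\le\frac\delta4+\max_i|\omega_{s,i}|.$$
By Lemma 10, step $s$ is $\delta$-accurate whenever $\max_i|\omega_{s,i}|\le\delta/4$.

Let $t_1=\lceil1/(1-\beta)\rceil$. For $s\ge t_1$, the weights $b_{s,k}$ are nondecreasing in $k$ and at most $2(1-\beta)$.

(a) The numbers $N_{k,i}-1$ sum to zero over each epoch. Their sum over any interval of steps therefore has magnitude at most $2n/B$. Summation by parts gives $|\omega_{s,i}|\le4n(1-\beta)/B\le\delta/4$.

(b) The variable $\omega_{s,i}$ is a sum of independent centered terms, one per sampled index. Their squared ranges sum to $n^2\sum_kb_{s,k}^2/B\le2n^2(1-\beta)/B$. By Hoeffding's inequality,
$$\Pr\big(|\omega_{s,i}|>\delta/4\big)\le2\exp\Big(-\frac{B\delta^2}{16n^2(1-\beta)}\Big)\le\frac{\zeta}{nt}.$$
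Take a union bound over $i$ and $t_1\le s<t$.

In both settings, all steps $t_1\le s<t$ are $\delta$-accurate, with the stated probability. Moreover, $T=\eta t_1\le\delta/(12n)$. Theorem 2 gives $D_t\le4n$ when $t\ge t_1$, and $D_t\le2T$ otherwise. The claim follows from (2). □
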